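# When Finite-State Codes Attain the Optimal Rate for Tandem Duplications in Nanopore Reads

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the nanopore channel of Yu, Ye and Schwartz. A $q$-ary sequence is observed through the compositions of its windows of length $\ell\ge2$, and the list of compositions suffers any number of tandem duplications of length $k$. When $\ell\mid k$, the optimal rate is known to be attained by forbidding finitely many factors. We determine how far such constructions extend. For $q\ge4$, a code recognized by a finite automaton can attain the optimal asymptotic rate if and only if $\ell\mid k$ or $\ell=2$. In the other cases with $q\ge4$, a deterministic automaton with $s$ states loses rate at least $e^{-O(s)}$, and this is tight for $\ell=3$. In contrast, for all fixed $q,k,\ell$ we construct polynomial-time codes whose redundancy is within an additive constant of optimal. We also find the exact rate for $\ell=2$ and for $(k,\ell)=(1,3)$, and show that the rate for $k=1$ strictly exceeds the previously stated value $\log_q(q-1)$.

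**Index Terms.** Nanopore sequencing, tandem duplication, constrained systems, finite automata

## I. Introduction

A nanopore sequencer measures several adjacent bases of a DNA strand at once, and the strand does not advance at a steady pace [3]. A simple model of the measurement reports how many times each letter occurs in a window of length $\ell$. Codes for this model were given in [4] for a substitution and in [5] for a deletion. The more recent works [6], [7] treat a bounded number of deletions when the whole window is reported.

Yu, Ye and Schwartz [1] added backtracking to the composition model, in the form of tandem duplications of length $k$. The case $\ell=1$ is the duplication channel of Jain, Farnoud, Schwartz and Bruck [2] (see also [8]), where a run-length constraint gives an explicit code of optimal rate against any number of errors. In [1], a similar constraint is shown to give the optimal rate when $\ell\mid k$. For $k,\ell\ge2$ with $\ell\nmid k$, only bounds on the rate are obtained, and the optimal code is defined by choosing an unspecified representative of each confusability class. The authors ask for explicit constructions, and remark that it seems difficult to find one resembling that of [2].

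In this paper we prove that the difficulty is inherent. Constrained systems [13], the codes of [2], and the output sets of finite-state encoders are all recognized by finite automata. Our main result is that, for $q\ge4$, such codes attain the optimal rate exactly when $\ell\mid k$ or $\ell=2$. Over the DNA alphabet, the method of [1], [2] therefore extends to one further window length and no more.

We also answer the request for an explicit construction, by letting the automaton grow polylogarithmically with the code length. Finally, we correct the rate for $k=1$, which [1, Th. 12] states to be $\log_q(q-1)$. For $q=4$ that value is $0.792$, whereas the rate is about $0.927$ for $\ell=2$ and $0.964$ for $\ell=3$. Table I summarizes the results.

**Table I.** Results for fixed $q\ge2$, $k\ge1$, $\ell\ge2$. The loss is the gap between the optimal rate and that of the best $s$-state code.

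| Parameters | Result | Location |
|---|---|---|
| all | polynomial-time codes with optimal redundancy up to $O(1)$ | Corollary 8 |
| $k=1$ | rate $>\log_q(q-1)$ | Corollaries 6, 8 |
| $\ell\mid k$ | exact rate, no loss for large $s$ | [1] |
| $\ell=2$, $k$ odd | exact rate, no loss for large $s$ | Theorem 9 |
| $\ell=3$, $k=1$ | exact rate | Theorem 10 |
| $\ell=3$, $3\nmid k$, $q\ge4$ | loss $e^{-\Theta(s)}$ | Corollary 15 |
| $\ell\nmid k$, with $q\ge4,\ \ell\ge3$ or $q=3,\ \ell\ge5$ | loss at least $e^{-O(s)}$ | Theorem 14 |

Several of our tools are borrowed. The derivative and the nucleus come from [2] and [1]. Zero-error codes defined by automata were studied in [9]. Our construction combines Viterbi's survivor rule [10], the weighted subset construction [11] and enumerative coding [12]. Our equation for the rate is modeled on Kesten's renewal equation for self-avoiding walks [14]. The lower bound builds on a familiar obstruction to determinizing weighted automata, namely two runs on the same input whose costs drift apart [11]. The work lies in exhibiting such runs in this channel, and in showing that they lower the rate of every finite-state code.

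Section II sets up the notation. Section III gives an equation for the optimal rate. Section IV contains the construction and the exact rates, and Section V proves the lower bound. We close with open questions in Section VI.

## II. Preliminaries

Throughout, $q\ge2$, $k\ge1$ and $\ell\ge2$ are fixed, and constants may depend on them. The *composition* of a sequence $x$ over $\mathbb Z_q$ is $c(x)=\sum_i\mathbf e_{x_i}$, where $\mathbf e_0,\dots,\mathbf e_{q-1}$ are the unit vectors of $\mathbb Z^q$. For $x\in\mathbb Z_q^n$ let $R_i=c(x[i-\ell+1,i])$, ignoring positions outside $[1,n]$. The *read vector* of $x$ is $(R_1,\dots,R_{n+\ell-1})$, and its *derivative* has entries $R_i-R_{i-k}$.

A tandem duplication replaces a factor $v$ of length $k$ in the read vector by $vv$. A subset of $\mathbb Z_q^n$ is a *code* if no two of its members can produce the same vector through any number of duplications. We write $A(n)$ for the largest size of a code.

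Let $\mu_k$ be the map that reduces the length of each maximal run of zeros modulo $k$. The *nucleus* of $x$ is the image of its derivative under $\mu_k$.

**Lemma 1** ([1, Lemmas 8 and 9]). *Duplications do not change the image of the derivative under $\mu_k$. Two sequences can produce the same vector if and only if they have the same nucleus.*

A language $K\subseteq\mathbb Z_q^*$ is an *$s$-state code* if it is recognized by a deterministic automaton with at most $s$ states and $K(n)=K\cap\mathbb Z_q^n$ is a code for every $n$. It is a *finite-state code* if this holds for some $s$. Its rate is $R(K)=\limsup_n\frac1n\log_q|K(n)|$.

Put $m=k+\ell-1$, and let $G$ be the de Bruijn graph on $\mathbb Z_q^m$. We identify a sequence of length $n\ge m$ with a path of $n-m$ edges. For a path $x$, we write $|x|$ for its number of edges. The edge $x_1\cdots x_{k+\ell}$ has *label*
$$c(x[k+1,k+\ell])-c(x[1,\ell]).$$
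The *reduced label* of a path is the image under $\mu_k$ of its sequence of labels. Two paths are *equivalent*, written $x\equiv x'$, if they have the same initial vertex, terminal vertex and reduced label.

The *cost* $\|\beta\|$ of an equivalence class $\beta$ is the least length of a member. A member of that length is called *shortest*. The *profile* of a vertex is the list of compositions of its $k$ windows.

**Lemma 2.**

(a) *The edges leaving a vertex have distinct labels, and so do the edges entering it.*

(b) *The initial profile and the reduced label of a path determine its final profile, its profile after each nonzero label, and the set of compositions it meets.*

(c) *Two paths with the same ends are equivalent if and only if they have the same nucleus. For such paths $x,x'$, we have $yxy'\equiv yx'y'$ if and only if $x\equiv x'$.*

(d) *The paths with a given initial vertex, a given reduced label and a nonzero last label have at most $(\ell-1)!$ terminal vertices.*

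*Proof:* The first and last symbols of an edge each occur in just one term of its label, which gives (a). An edge with label $d$ turns the profile $(r_1,\dots,r_k)$ into $(r_2,\dots,r_k,r_1+d)$. A zero label thus rotates the profile, and $k$ zero labels restore it. This gives (b).

The derivative of a sequence consists of $m$ entries depending only on the initial vertex, then the labels of the path, then $\ell-1$ entries depending only on the terminal vertex. For fixed strings $a,a'$, each of $\mu_k(b)$ and $\mu_k(aba')$ determines the other. This gives (c).

For (d), the compositions $r_0,\dots,r_k$ of the windows of the last edge are determined by (b) and the last label. Since $r_0\ne r_k$, we have $r_j\ne r_{j-1}$ for some $j\ge1$. This difference reveals the last letter of window $j$, leaving at most $(\ell-1)!$ possibilities for that window. One window and the profile determine the vertex. ∎

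**Example 3.** Let $k=1$, $\ell=3$ and $q=4$. The sequences $000120321222$ and $00010231222$ are equivalent paths. The second is shorter, although the first produces its second nonzero label earlier. Thus the best way to begin a path can depend on how its reduced label continues.

## III. The Optimal Rate

Let $Z$ be the vertex $0^m$. A *prime* is a path that takes the loop at $Z$ zero or more times, then leaves $Z$, and stops on first returning to it. Every closed path at $Z$ is uniquely a concatenation of primes followed by loops. A *prime class* is the class of a prime.

**Lemma 4.** *Two closed paths at $Z$ are equivalent if and only if their primes are equivalent term by term and their numbers of final loops agree modulo $k$.*

*Proof:* No other vertex has the profile of $Z$, and every edge entering $Z$, except the loop, has a nonzero label. So the primes end exactly at the nonzero labels after which the profile is that of $Z$. By Lemma 2(b), these places are determined by the reduced label. ∎

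In particular, the shortest members of a prime class are primes. Define
$$F(z)=\sum_{\beta\text{ a prime class}}z^{\|\beta\|}.$$
A path avoiding $Z$ becomes a prime when we prepend a fixed shortest path from $Z$ and append a fixed shortest path to $Z$. This adds at most $2m$ edges. By Lemma 2(c), inequivalent paths with the same ends remain inequivalent. Hence every set $\mathcal S$ of pairwise inequivalent paths avoiding $Z$ satisfies
$$\sum_{x\in\mathcal S}z^{|x|+2m}\le q^{2m}F(z),\qquad 0<z\le1.\tag{1}$$

**Theorem 5.** *There is a unique $\lambda>1$ with $F(1/\lambda)=1$. The radius of convergence of $F$ exceeds $1/\lambda$, and $A(n)=O(\lambda^n)$.*

*Proof:* Let $\rho\ge1/q$ be the radius of convergence. For the first two claims it suffices to show that $F(z)>1$ for some $z<\min(\rho,1)$. The primes $0^m10^m$ and $0^m110^m$ meet different sets of compositions, so $F(1)\ge2$. This settles the case $\rho\ge1$.

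Suppose $\rho<1$. Let $b_n$ count the classes of cost $n$ that have a shortest member avoiding $Z$. Subpaths of shortest paths are shortest, so $b_{n+n'}\le b_nb_{n'}$.

A shortest prime consists of fewer than $k$ loops, an edge, a shortest path avoiding $Z$, and a last edge. Thus $F(z)\le k\sum_nb_nz^n$ for $z\le1$, and the latter series diverges for $z>\rho$. Fekete's lemma now gives $b_n\ge\rho^{-n}$ for all $n\ge1$. By (1), $F(\rho)=\infty$, as needed.

Now $\pi(\beta)=\lambda^{-\|\beta\|}$ is a probability distribution on prime classes. Let $u_t$ count the lists of prime classes of total cost $t$. Then $u_t\lambda^{-t}$ is the probability that the partial sums of the costs of independent samples from $\pi$ hit $t$. So $u_t\le\lambda^t$.

Extend each word of a code of length $n$ to a closed path at $Z$, adding at most $2m$ edges that depend only on its ends. Lemmas 2(c) and 4 give $A(n)\le kq^{2m}\sum_{t\le n+m}u_t=O(\lambda^n)$. ∎

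We fix from now on a number $z_1\in(1/\lambda,1)$ below the radius of convergence. Then
$$\pi\{\|\beta\|>t\}\le F(z_1)(\lambda z_1)^{-t}.\tag{2}$$
Corollary 8 will show that $\log_q\lambda$ is the optimal rate.

**Corollary 6.** *If $k=1$, then $\lambda>q-1$.*

*Proof:* Every vertex has $q-1$ outgoing and $q-1$ incoming edges with nonzero labels. The uniform random walk on these edges is doubly stochastic, so it returns to $Z$ almost surely. Hence the primes $y$ without zero labels satisfy $\sum_y(q-1)^{-|y|}=1$.

These primes are pairwise inequivalent by Lemma 2(a), and each has at least $\ell+1\ge3$ nonzero labels. The prime $0^\ell10^\ell$ has only two, so it contributes a further class. Therefore $F(1/(q-1))>1$. ∎

The proof of [1, Th. 12] replaces the label $\mathbf e_a-\mathbf e_b$ by $a-b\in\mathbb Z_q$. This merges distinct labels, which accounts for the smaller value stated there.

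## IV. An Explicit Construction

A *step* is a path whose labels are $0^jd$ with $d\ne0$. Its *type* is $(j\bmod k,d)$. Let $\omega_\sigma(u,v)$ be the least length of a step of type $\sigma$ from $u$ to $v$, or $\infty$ if there is none. By Lemma 2(a), a step of this length is unique.

Finite values of $\omega_\sigma$ are at most $J=kq^m$. Indeed, if $j\ge J$, then two of the vertices reached after $0,k,\dots,kq^m$ edges coincide, and the step can be shortened.

Given types $\sigma_1,\sigma_2,\dots$, let $f_0$ be $0$ at $Z$ and $\infty$ elsewhere, and set
$$f_i(v)=\min_u\bigl(f_{i-1}(u)+\omega_{\sigma_i}(u,v)\bigr).\tag{3}$$
Thus $f_i(v)$ is the least length of a concatenation of steps of types $\sigma_1,\dots,\sigma_i$ from $Z$ to $v$. By Lemma 2(d), $f_i$ has at most $(\ell-1)!$ finite values. The *spread* of $f_i$ is the difference between the largest and the smallest of them.

Fix an order on the vertices. A concatenation of steps through $Z=v_0,v_1,\dots,v_r$ is a *survivor* if, for every $i$, the $i$th step has length $\omega_{\sigma_i}(v_{i-1},v_i)$ and $v_{i-1}$ is the first minimizer in (3) for $v=v_i$. Tracing back shows that there is exactly one survivor with given types and a given terminal vertex $v$ with $f_r(v)<\infty$. Its length is $f_r(v)$.

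**Construction A.** For an integer $h\ge1$, let $K_h$ consist of the survivors ending at $Z$ for which every $f_i$ has spread at most $h$, each followed by any number of loops.

**Theorem 7.** *The language $K_h$ is a finite-state code with $O(h^{(\ell-1)!-1})$ states. There is a constant $\kappa>0$ such that, for all sufficiently large $h$ and all $n\ge m$,*
$$|K_h(n)|\ge\kappa\lambda^n(1-e^{-\kappa h})^n.$$

*Proof:* Two members of $K_h(n)$ with the same nucleus have the same types, by Lemma 2(c). They therefore have the same survivor and the same number of final loops. So $K_h(n)$ is a code.

After reading $0^m$, the automaton stores $f_i-\min f_i$, the vertex $v_i$, and the number $j<J$ of zero labels read since the last step ended. At a nonzero label it applies (3) and checks the conditions on the survivor and the spread. It accepts when $v_i=Z$. If $j$ reaches $J$, it rejects unless $v_i=Z$, in which case it accepts only further zeros. There are $O(h^{(\ell-1)!-1})$ possibilities for $f_i-\min f_i$, which gives the number of states.

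For the size, call a prime class *small* if its cost is at most $h/J$. Its survivor has at most $h/J$ steps, so all its spreads are at most $h$. At the end of a prime, $f_i$ is finite only at $Z$, and the recursion restarts. Hence every concatenation of survivors of small classes lies in $K_h$.

Let $p$ be the $\pi$-probability of being small. By (2), $1-p$ is exponentially small in $h$. Draw classes independently from $\pi$ conditioned on being small, and keep the longest initial list of total cost at most $n-m$. The probability that this total equals $n-m-t$ is at most $\pi\{\|\beta\|>t\}$. By (2), there is a constant $B$ such that the total exceeds $n-m-B$ with probability at least $1/2$.

Each such list has probability at most $\lambda^{-(n-m-B)}p^{-n}$. There are thus at least $\frac12\lambda^{n-m-B}p^n$ of them. After padding with loops, they give distinct members of $K_h(n)$. ∎

**Corollary 8.** *We have $A(n)=\Theta(\lambda^n)$. There are codes of length $n$ with redundancy $n-\log_qA(n)+O(1)$ that can be encoded in time polynomial in $n$, and decoded in time polynomial in $n$ and the received length.*

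*Proof:* Take $h=\lceil C\log n\rceil$ with a large constant $C$. Theorems 5 and 7 give $|K_h(n)|=\Theta(\lambda^n)=\Theta(A(n))$.

The automaton has polylogarithmically many states. Counting the accepted continuations of each length from each state lets us rank and unrank $K_h(n)$ in polynomial time [12]. The decoder obtains the types from the received vector by Lemmas 1 and 2(c). It runs (3), traces back from $Z$, pads to length $n$, and ranks the result. ∎

If the spreads are bounded, then $K_h$ is the same for all large $h$, and it has the optimal rate by Theorem 7. This always happens when $\ell=2$. Even $k$ is then covered by [1], and for odd $k$ we obtain the following description. A sequence is *$p$-periodic* if its symbols at distance $p$ agree.

**Theorem 9.** *If $\ell=2$, then $K_1$ has the optimal rate. If also $k$ is odd, then $\log_q\lambda$ is the capacity of the constrained system $W$ that forbids $k$-periodic factors of length $2k+1$ and $2$-periodic factors of length $3k+1$. For $k=1$, the number $\lambda$ is the positive root of*
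$$\lambda^3=(q-2)\lambda^2+(2q-3)\lambda+q-1.$$

*Proof:* All spreads vanish since $(\ell-1)!=1$, which gives the first claim. For the second, we show that every class has exactly one member in $W$. A forbidden factor is a closed path with $k$ or $2k$ zero labels. It can be cut out, so shortest paths lie in $W$.

Suppose two distinct members of $W$ are equivalent. By Lemma 2(d) they are at the same vertex after each nonzero label, and by Lemma 2(a) also before it. Thus they contain zero-labelled subpaths with the same ends whose lengths are distinct but congruent modulo $k$. By Lemma 2(a), the longer one contains a closed zero-labelled path of length $jk$ for some $j\ge1$.

Let $x_0\cdots x_{2k}$ be any path with $k$ zero labels. Then $\mathbf e_{x_{i+k}}-\mathbf e_{x_i}$ changes sign each time $i$ increases by one, for $0\le i\le k$. So the path is either $k$-periodic or alternates between two distinct letters. The first option is forbidden, so our closed path alternates and has even length. Since $k$ is odd, $j\ge2$, and we obtain a forbidden $2$-periodic factor.

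It follows that $q^{-2m}|W(n)|\le A(n)\le\sum_{n'\le n}|W(n')|$, proving the second claim. For $k=1$, classify the words of $W$ by whether they end in $aa$, in $aba$, or in neither. The transition matrix has rows $(0,0,q-1)$, $(1,0,q-2)$ and $(1,1,q-2)$. Its characteristic equation is the one stated. ∎

For $\ell=3$ the spread can be unbounded. When $k=1$, the recursion can still be solved.

**Theorem 10.** *Let $k=1$ and $\ell=3$. Define power series in $z$, for $\delta\in\mathbb Z$ and $j\ge0$, by*
$$S=1+(q-2)T,\qquad V_\delta=X_\delta+(q-2)Y_{|\delta|},\qquad U_j=X_j+X_{-j}+(q-3)Y_j,$$
$$T=z^3S+zV_1,\qquad Y_0=2zU_1+z^3U_0,\qquad Y_j=zU_{j+1}+z^2U_{j-1}+z^3U_j\quad(j\ge1),$$
$$X_\delta=\begin{cases}zS+z^2V_1,&\delta\ge2,\\ zS+z^2V_0,&\delta=1,\\ zS+zV_{-1},&\delta=0,\\ z^2S+zV_{-2},&\delta<0.\end{cases}$$
*Then $1/\lambda$ is the positive solution of $(q-1)zT(z)=1$, and $\lambda$ is algebraic. For $q\le3$, the code $K_3$ has the optimal rate.*

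*Proof:* The equations determine the coefficients of all the series inductively. We identify these series combinatorially.

From the vertex $abc$, a shortest step replaces $a$, $b$ or $c$ by a different letter $x$. It reaches $bcx$, $cax$ or $abx$, using $1$, $2$ or $3$ edges respectively. So, up to renaming letters, the function $f=f_i$ is supported on one of the following, with $a,b,c$ distinct:

- a constant window;
- the window $aab$ (state $T$);
- the windows $abb$ and $bab$, with $f(bab)-f(abb)=\delta$ (state $X_\delta$);
- the windows $abc$ and $bac$, whose values differ by $j$ (state $Y_j$).

To each nonconstant state, attach the generating function of the lists of types that lead from it to the first constant window. The exponent of $z$ records the increase of $\min f$. The transitions are as follows.

In state $T$, replacing $b$ leads to $aax$ at cost $3$. Replacing $a$ leads to $abx$ and $bax$ at costs $1$ and $2$.

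In state $X_\delta$, write $\alpha=f(abb)$ and $\alpha'=f(bab)$. Replacing $a$ gives $bbx$ the value $\min(\alpha+1,\alpha'+2)$. Replacing $b$ gives $abx$ and $bax$ the values $\min(\alpha+3,\alpha'+1)$ and $\min(\alpha+2,\alpha'+3)$.

In state $Y_j$, with values $(0,j)$, the three replacements give the values $(1,j+2)$, $(2,j+1)$ and $(3,j+3)$.

Summing over $x$ produces the terms $S$, $V_\delta$ and $U_j$, and yields the stated equations. For $q\le3$, only states with $j\le2$ and $|\delta|\le3$ are reached, which proves the last claim.

Let $\phi$ and $\psi$ be the generating functions for passing from $000$ to the next constant window when that window is $000$ and $111$, respectively. By symmetry,
$$\phi+(q-1)\psi=(q-1)zT,\qquad F=\phi+\frac{(q-1)\psi^2}{1-\phi-(q-2)\psi}.$$
At $z=1/\lambda$, the equation $F=1$ becomes $(1-\phi-(q-1)\psi)(1-\phi+\psi)=0$. The second factor is positive, so $(q-1)zT=1$.

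Finally, the equations for $U_j$ with $j\ge2$ form a linear recurrence with constant coefficients. Its power-series solution is
$$U_j=U_\infty+\xi^{j-1}(U_1-U_\infty),\qquad U_\infty=\frac{X_2+X_{-2}}{1-(q-3)(z+z^2+z^3)},$$
where $\xi$ is the power series satisfying $\xi=(q-3)(z\xi^2+z^3\xi+z^2)$. What remains is a finite linear system over $\mathbb Q(z,\xi)$. Thus $zT$ is a nonconstant algebraic function, and $\lambda$ is algebraic. ∎

For $q=4$ and $k=1$, numerical evaluation of Theorems 9 and 10 gives $\lambda\approx3.613$ for $\ell=2$ and $\lambda\approx3.806$ for $\ell=3$.

## V. A Lower Bound for Finite-State Codes

Our plan is to find two arrangements of the same letters that the receiver cannot tell apart. Each will produce a certain reduced label faster than the other. A finite automaton cannot keep track of which is ahead, and we shall convert this failure into a loss of rate.

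Index the initial vertex of a path by $x_{1-m},\dots,x_0$, so that edge $t$ appends $x_t$. Position $t$ belongs to *track* $t\bmod\ell$. Edge $t$ is a *change* if $x_t\ne x_{t-\ell}$, and is *idle* otherwise. It adds $\mathbf e_{x_t}-\mathbf e_{x_{t-\ell}}$ to the composition of the last window.

For $w=(w_i)_{i\in\mathbb Z_\ell}$, let $[w]$ be the vertex with $x_t=w_{t\bmod\ell}$. These are exactly the vertices with a constant profile. A path is *slow* if it starts at some $[w]$, its length is divisible by $\ell$, and every change is followed by at least $k-1$ idle edges. It then ends at $[u]$, where $u$ lists the final letters of the tracks.

Put $g=\gcd(k,\ell)$. Let $\tau$ be a permutation of $\mathbb Z_\ell$ that preserves residues modulo $g$. We write $\tau w$ for the word with letter $w_i$ on track $\tau(i)$.

**Lemma 11.** *Every slow path from $[w]$ to $[u]$ has a twin, namely a slow path from $[\tau w]$ to $[\tau u]$ with the same reduced label.*

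*Proof:* Let the path have length $n$ and changes at times $t_1<\dots<t_r$, which add $d_1,\dots,d_r$ to the composition. Its labels are
$$0^{t_1-1}\,d_1^k\,0^{t_2-t_1-k}\,d_2^k\cdots d_r^k\,0^{n+1-t_r-k}.$$
By the Chinese remainder theorem, there are increasing positive times $t_i'$, at least $k$ apart, with
$$t_i'\equiv t_i\pmod k,\qquad t_i'\equiv\tau(t_i\bmod\ell)\pmod\ell.$$
Start at $[\tau w]$, make the same replacements of letters at these times, and stop at a sufficiently large $n'\equiv n\pmod{k\ell}$. Each run of zeros keeps its length modulo $k$. ∎

Let $w$ avoid the letter $*=q-1$, and put $L=\ell\lceil k/\ell\rceil$. A *flash* consists of the following $L+k$ edges: a change that writes $*$ on a track, $L-1$ idle edges, a change that restores the letter of that track, and $k-1$ idle edges.

The *tour* $P_w$ starts at $[w]$ and performs $\ell^2$ consecutive flashes. When $k\ge2$, we insert one extra idle edge before each of the flashes numbered $\ell,2\ell,\dots,\ell^2$. The tour is slow and closed, and its first and last labels are nonzero.

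Every track is flashed at least once. For $k=1$, consecutive flashes use consecutive tracks. For $k\ge2$, flash $i\ell+1$ uses track $i+1$.

**Lemma 12.** *Let $c(u)=c(w)$, and let $y$ be a path from $[u]$ with the same reduced label as $P_w$. Then $y$ ends at $[u']$ for a cyclic shift $u'$ of $u$. Moreover, $|y|\ge|P_w|$, with equality only if $u=w$.*

*Proof:* Consider a flash on a track holding the letter $a$, together with the $j\in\{0,1\}$ extra idle edges before it. Note that $j<k$. Its labels are
$$0^j\,d^k\,0^{L-k}(-d)^k,\qquad d=\mathbf e_*-\mathbf e_a.$$
Cut $y$ after the last nonzero label corresponding to each flash. Any edges left after the last cut are idle.

Put $r=c(w)$. By Lemma 2(b), the piece corresponding to our flash starts and ends with profile $(r,\dots,r)$. It meets only the compositions $r$ and $r+d$, and at some point it has profile $(r+d,\dots,r+d)$.

Its changes therefore alternate between $a\to*$ and $*\to a$. Since $r$ contains no $*$, each change $*\to a$ is on the same track as the preceding change. So the piece restores every track, which proves the first claim. It also follows that every run of the composition $r+d$ has length divisible by $\ell$.

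One such run has length at least $k$, and hence at least $L$. At least $j$ edges of the piece precede it, and at least $k$ follow it. The piece thus has at least $j+L+k$ edges, with equality only if its list of compositions is the one in $P_w$.

This proves $|y|\ge|P_w|$. If equality holds, the two paths replace the same letters at the same times. Every track is flashed, so $u=w$. ∎

For the next two statements we assume
$$\ell\nmid k,\quad\text{and either}\quad q\ge4,\ \ell\ge3\quad\text{or}\quad q=3,\ \ell\ge5.\tag{4}$$

**Lemma 13.** *Assume (4). There is a constant $C$ such that for every $N\ge1$ some prime class $\beta$, with $\|\beta\|\le CN$, has the following property. Every shortest member of $\beta$ can be written as $y_0y_1\cdots y_Ny_{N+1}$ so that, whenever $y_{i+1}\cdots y_j$ is closed for some $0\le i<j\le N$, inserting further copies of it produces a prime of length at most $CN$ that is not shortest.*

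*Proof:* Since $\ell\nmid k$, we have $\ell\ge2g$. Together with $\ell\ge3$, this gives $g+1<\ell$. Let $\tau$ swap tracks $1$ and $g+1$.

Let $w$ be zero except on tracks $0$ and $1$. These hold $1,2$ when $q\ge4$, and $1,1$ when $q=3$. Then $w$ avoids $*$, and $w'=\tau w$ is not a cyclic shift of $w$. For $q=3$ this uses $g+1\ne\ell-1$, which holds because $\ell\ge5$.

Set $P=P_w$ and $Q'=P_{w'}$. Let $P'$ and $Q$ be their twins, which are closed at $[w']$ and $[w]$, respectively. Let $E$ be a slow path from $Z$ to $[w]$ whose only changes write the two nonzero letters. Let $T$ be a slow path back to $Z$ whose only changes erase them. Take twins $E'$ and $T'$, and remove the final loops from $T$ and $T'$.

For all $a,b\ge1$ we obtain equivalent primes
$$EP^aQ^bT\equiv E'(P')^a(Q')^bT'.$$
Call their class $\beta_{a,b}$. For a constant $C_0\ge\max(|P|,|Q'|)$,
$$\|\beta_{a,b}\|\le C_0+\min\bigl(a|P|+C_0b,\ C_0a+b|Q'|\bigr).\tag{5}$$

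Take $\beta=\beta_{N,N}$, and let $y$ be a shortest member. Cut $y$ just before the first nonzero label corresponding to each of the $2N$ tours, and just after the last nonzero label of the last tour. Between the cuts lie $N$ pieces with the reduced label of $P$, followed by $N$ pieces with that of $Q'$.

These pieces avoid $Z$. Each is shortest in one of finitely many classes, so we may assume that each has length at most $C_0$.

By Lemma 2(b), the first piece starts at some $[u]$ with $c(u)=c(w)$. By Lemma 12, every piece starts at a cyclic shift of $u$. At least one of $w,w'$ is not a cyclic shift of $u$. Suppose it is $w$. The other case is symmetric, using the last $N$ pieces and the second bound in (5).

Let $y_1,\dots,y_N$ be the first $N$ pieces. By Lemma 12, each has length at least $|P|+1$. Suppose that $p$ consecutive ones form a closed path, and insert $t$ further copies of it. The result is a prime in $\beta_{N+tp,N}$ of length at least $tp(|P|+1)$. On the other hand, (5) gives
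$$\|\beta_{N+tp,N}\|\le tp|P|+3C_0N.$$
Choose the least $t$ with $tp>3C_0N$. The new prime is then not shortest. Since $tp\le(3C_0+1)N$, its length is $O(N)$. ∎

So far we have only one troublesome class, which a code could simply avoid. The next proof shows that avoiding this class costs rate, and that using it does too.

**Theorem 14.** *Assume (4). There is a constant $C'$ such that every $s$-state code $K$ satisfies*
$$R(K)\le\log_q\lambda-e^{-C's}.$$

*Proof:* We may assume that $K$ is infinite. Let the automaton also remember the last $m$ symbols, and discard the states that lie on no accepting run. By Perron–Frobenius theory, $R(K)=\log_q\theta$, where $\theta\le\lambda$ is the spectral radius of some strongly connected component $\Gamma$. This component has at most $N=sq^m$ states, and its paths project to paths of $G$.

We shall use the following property:

(†) Distinct paths of $\Gamma$ with the same initial state, terminal state and length have inequivalent projections.

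Otherwise, adding a common prefix and suffix would give two distinct equivalent words in some $K(n)$.

If $\theta\le1/z_1$, the loss of rate is at least a positive constant, and we are done. So let $z=1/\theta\in[1/\lambda,z_1)$. If no state of $\Gamma$ projected to $Z$, then (1) and (†) would give $\theta\le1/z_1$. If all states did, then $\theta=1$. Hence some edge of $\Gamma$ projects to an edge entering $Z$ from another vertex. Call all such edges *returns*.

Let $r$ be a positive right eigenvector of $\Gamma$ for $\theta$. Consider the maxentropic random walk [13], which takes each edge $a\to b$ with probability $zr_b/r_a$. The states reached by successive returns form a finite Markov chain. Start the walk from a stationary distribution $p$ of that chain, and cut it after each return.

We obtain a stationary sequence $Y_1,Y_2,\dots$ of paths that project to primes, with $\mathbb E|Y_1|<\infty$. For a concatenation $y$ of $t$ such paths from $a$ to $b$,
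$$\Pr(Y_1\cdots Y_t=y)=p_a\,z^{|y|}\,r_b/r_a.\tag{6}$$

Let $\nu$ be the distribution of the class of $Y_1$, and write $\|Y_1\|$ for the cost of that class. Entropies below are in nats. By (6),
$$H(Y_1,\dots,Y_t)=t\,\mathbb E|Y_1|\ln\theta+O(1).$$
By (†), the paths $Y_1,\dots,Y_t$ are determined by their classes, their total length, and the two end states. The total length has mean $O(t)$, and hence entropy $O(\log t)$. So the entropy above is at most $tH(\nu)+O(\log t)$. Letting $t\to\infty$ gives
$$\mathbb E|Y_1|\ln\theta\le H(\nu).\tag{7}$$

Define $\pi_z(\beta)=z^{\|\beta\|}/F(z)$. Let $D$ be the relative entropy of $\nu$ with respect to $\pi_z$, and let $\varepsilon$ be the probability that the projection of $Y_1$ is not shortest. Then
$$D=-H(\nu)+\mathbb E\|Y_1\|\ln\theta+\ln F(z),\qquad\varepsilon\le\mathbb E\bigl(|Y_1|-\|Y_1\|\bigr).$$
With (7), these give
$$D+\varepsilon\ln\theta\le\ln F(z)=O(\lambda-\theta).\tag{8}$$
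The last estimate holds because $F(1/\lambda)=1$ and $F'$ is bounded on $[1/\lambda,z_1]$, so its constant does not depend on $K$. Since $\theta>1/z_1>1$, both $D$ and $\varepsilon$ are $O(\lambda-\theta)$.

Now take the class $\beta$ from Lemma 13, and let $y$ be a path of $\Gamma$ that projects to a shortest member of it. Two of the $N+1$ states reached after $y_0,y_1,\dots,y_N$ coincide. Repeating the cycle between them gives a path $y'$ of $\Gamma$ with the same end states as $y$. By Lemma 13, we may arrange that $|y'|\le CN$ and that $y'$ projects to a prime that is not shortest. By (6),
$$\Pr(Y_1=y)=\theta^{|y'|-|y|}\Pr(Y_1=y')\le q^{CN}\varepsilon.$$
There are at most $Nq^{CN}$ such paths $y$. The members of $\beta$ that are not shortest contribute probability at most $\varepsilon$. Hence $\nu(\beta)\le(1+Nq^{2CN})\varepsilon$.

Pinsker's inequality now gives
$$\frac{q^{-CN}}{F(z_1)}\le\pi_z(\beta)\le(1+Nq^{2CN})\,\varepsilon+\sqrt{D/2}.$$
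So at least one of $\varepsilon$ and $D$ is $e^{-O(N)}$ or larger. By (8), $\lambda-\theta\ge e^{-O(N)}$. Since $N=sq^m$, the theorem follows. ∎

**Corollary 15.** *Let $q\ge4$ and $\ell\ge2$. A finite-state code of optimal rate exists if and only if $\ell\mid k$ or $\ell=2$. In all other cases, the smallest loss of rate $\Delta(s)$ among $s$-state codes satisfies, for large $s$,*
$$e^{-C's}\le\Delta(s)\le\exp\bigl(-\kappa's^{1/((\ell-1)!-1)}\bigr),$$
*with constants $C',\kappa'>0$. In particular, $\Delta(s)=e^{-\Theta(s)}$ when $\ell=3$ and $3\nmid k$.*

*Proof:* If $\ell\mid k$, the sequences with no $k$-periodic factor of length $2k+\ell-1$ form codes of optimal rate [1, Lemma 13 and Th. 16]. They are recognized by a finite automaton. The case $\ell=2$ is Theorem 9. In the other cases, the lower bound is Theorem 14. The upper bound is Theorem 7 with $h$ a small constant multiple of $s^{1/((\ell-1)!-1)}$. ∎

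## VI. Conclusion

Over alphabets of size at least four, and for $\ell\ge2$, finite-state codes are optimal for this channel precisely when $\ell\mid k$ or $\ell=2$. For the other parameters, a bounded number of counters of logarithmic range recovers the optimal redundancy up to an additive constant. When $\ell=3$ and $3\nmid k$, coming within $\varepsilon$ of the optimal rate takes $\Theta(\log(1/\varepsilon))$ states.

We have not completed the classification for $q=2$, or for $q=3$ with $\ell\in\{3,4\}$. Some restriction on the alphabet is necessary, since Theorem 10 gives finite-state codes of optimal rate for $(k,\ell)=(1,3)$ and $q\le3$. For $\ell\ge4$, the correct power of $s$ in Corollary 15 remains open. We also do not know whether $\lambda$ is always algebraic.
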